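# Trajectory Mixing of Linear Additive Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear additive Markov process (LAMP) selects a past state using a lag distribution $w$ and steps from it using a stochastic matrix $P$. Kumar, Raghu, Sarlós, and Tomkins showed that the state at a *single time* is near equilibrium after about $\mu\tau$ steps, where $\mu$ is the mean lag and $\tau$ is the mixing time of $P$.

We determine how long the *entire future trajectory* takes. For lags at most $k$ and $\mu\tau\ge 4k\log_2(2k/\mu)$, the worst-case time to reach distance $\delta\le 1/4$ is $\Theta(\mu\tau\log(N/\delta))$, where $N\in[1,2\mu]$ is an explicit function of $w$ and $\tau$. The constants are absolute, and the lower bound holds for every such $w$.

We also show that the original bound, with its leading constant, holds for trajectories under every aperiodic $w$ of finite mean, and that a finite mean is necessary.

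## 1. Introduction

For a first-order Markov process, once the current state is near equilibrium, so is everything that follows. This is why the mixing time controls the bias of every statistic computed after a burn-in. Processes with memory lack this property: each state may have nearly the right distribution while the sequence still reveals how it began.

Kumar et al. [11] studied LAMP as a parsimonious model of user trails with memory. Their mixing theorem [11, Theorem 12] says that, for $w$ of finite support and mean $\mu$, the state $X_t$ is within $\delta$ of equilibrium once

$$t\ \ge\ \max\{t_0,\ (1+\epsilon)\,\mu\, t_{\rm mix}(P,\delta)\},\tag{1}$$

apart from an exceptional probability that is exponentially small in $t_0$, at a rate depending on $w$ and $\epsilon$. They indicate an extension to infinite support under a fourth moment assumption. These bounds do not cover joint statistics such as transition counts or likelihoods. Our goal is an optimal bound for the joint law of $(X_t,X_{t+1},\ldots)$, started from an arbitrary history.

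**Basic intuition.** Join each time to the earlier time from which it stepped. One state depends on the history through one ancestral line, whereas the whole future depends on it through many. These lines merge as we follow them backward. If about $N$ remain after $\mu\tau$ time steps, we should expect an extra factor of $\log N$, as for $N$ independent chains.

**An overview of the results.** Let $T(\delta)$ be the trajectory mixing time, and let $u_s$ be the probability that a renewal process with gaps drawn from $w$ visits $s$. Our main result (Theorem 9) is

$$\sup_{P:\ t_{\rm mix}(P,1/4)\le\tau}T(\delta)=\Theta\Big(\mu\tau\log\frac N\delta\Big),\qquad N=\frac{\mu^2}{\lceil\mu\tau\rceil}\sum_{0\le s<\mu\tau}u_s^2 .$$

It holds for $\delta\le1/4$ and every $w$ on $\{1,\ldots,k\}$ with $\mu\tau\ge4k\log_2(2k/\mu)$. There is no dependence on the number of states, and $P$ may be sparse and non-reversible. For uniform $w$, the formula applies to all $\tau\ge16$ and gives $\Theta(k\tau\log(2+k/\tau))$ at $\delta=1/4$.

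We then extend (1) itself to trajectories, assuming only that $w$ is aperiodic with finite mean (Theorem 10). For completely arbitrary $w$, we sandwich the worst-case distance between two percolation probabilities (Theorem 5). This shows that a finite mean is necessary, and gives the order of convergence for subexponential lags such as power laws.

**Techniques.** There are two main ingredients. The first bounds the information carried down any tree by a Markov chain, using only its mixing time. The second bounds the number of surviving ancestral lines for any bounded lag distribution.

## 2. Related Work

LAMP is the mixture transition distribution model of Raftery [16], who identified its limiting marginal. De Santis and Piccioni [6] allow infinite memory and lag-dependent matrices, and characterize uniqueness of the equilibrium process. They use the same backward lines as we do, and exploit their coalescence for perfect simulation. Comets et al. [4] obtain loss-of-memory bounds when the transition rule has a component independent of the past, which a sparse $P$ need not provide. Recently, Han [9] studied marginal mixing times of general higher-order chains, along with a spectral bound for the joint chain when all transition probabilities are positive. Those rates depend on minimum transition probabilities. Ours depend on $P$ only through its mixing time.

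Bounding information by percolation is a known idea. Polyanskiy and Wu [15] give such a bound on Bayesian networks, with the one-step contraction coefficient as the percolation parameter. In our setting it is vacuous as soon as two rows of $P$ have disjoint supports. Nor can one simply replace $P$ by a power: there are matrices for which a power has identical rows and yet the root of a tree can be reconstructed; see Mossel [14]. Lemma 4 overcomes this obstacle. Backward clusters also underlie the work of Lubetzky and Sly [13] on the Ising model and of Cox et al. [5] on the noisy voter model, where updates can ignore the past outright.

Coalescing renewal processes appear in [1, 2, 8], and the role of $\sum_s u_s^2$ in deciding whether two lines meet is known from [2, 8]. Density estimates for coalescing random walks go back to Bramson and Griffeath [3]; Hermon et al. [10] treat general transitive chains with symmetric rates. We follow the classical plan of reducing the number of particles over successive scales, using a weighted collision count that needs no symmetry. Our lower bound adapts the eigenfunction method of Wilson [17].

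## 3. Trajectory Mixing

### 3.1 Background

Let $P$ be an irreducible, aperiodic stochastic matrix on a finite set $\mathcal X$ with $|\mathcal X|\ge2$, and let $\pi$ be its stationary distribution. Write $\|\cdot\|$ for total variation distance, and put

$$d(m)=\max_x\|P^m(x,\cdot)-\pi\|,\qquad t_{\rm mix}(P,\delta)=\min\{m:d(m)\le\delta\},$$

with $t_{\rm mix}(P)=t_{\rm mix}(P,1/4)$. The *contraction coefficient* of a channel is the largest distance between two of its rows. It is submultiplicative under composition, and is at most $1/2$ for $P^\tau$ when $\tau\ge t_{\rm mix}(P)$.

Let $w$ be a distribution on the positive integers, let $W\sim w$, and let $\mu=E[W]$. We call $w$ *aperiodic* if its support has greatest common divisor 1. Let $J_m$ be the sum of the first $m$ terms of an i.i.d. sequence with law $w$, with $J_0=0$. Define

$$u_s=\sum_{m\ge0}\Pr[J_m=s],\qquad U(r)=\sum_{0\le s<r}u_s,\qquad \kappa(r)=\sum_{0\le s<r}u_s^2 .$$

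When $w$ is supported on $[k]=\{1,\ldots,k\}$, we set $k^*=4k\log_2(2k/\mu)$, so that $k^*\ge4k$. The letters $c,C,C_1$ denote positive absolute constants, which we do not optimize.

### 3.2 Process definition

Fix a history $(X_s)_{s\le0}$ and independent lags $W_s\sim w$. For $s\ge1$, LAMP draws $X_s$ from $P(X_{s-W_s},\cdot)$. The starting rule of [11] corresponds to a constant history.

There is a unique stationary process on $\mathbb Z$ with this transition rule, and its marginals equal $\pi$ [6, Lemma 1, Proposition 4, Theorem 2]. It is a LAMP with a random history.

**Definition 1 (Trajectory mixing time).** For $t\ge1$, let $D(t)$ be the supremum, over histories, of the total variation distance between the law of $(X_s)_{s\ge t}$ and its stationary law. Let $T(\delta)=\min\{t\ge1:D(t)\le\delta\}$.

The function $D$ is non-increasing and dominates the single-time distance of [11]. For $w$ on $[k]$, the window $(X_t,\ldots,X_{t+k-1})$ determines the law of the rest of the future. Hence $T(\delta)$ is, within an additive $k$, the mixing time of the associated chain on $\mathcal X^k$.

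We call $s-W_s$ the *parent* of $s$, and count each time as its own ancestor. The edges from the times $s\ge1$ to their parents form a forest, the *genealogy*, whose roots are the times $s\le0$. The depth $e_s$ of $s$ is the exponent process of [11]. It is distributed as $\min\{m:J_m\ge s\}$.

### 3.3 Effective width

**Definition 2 (Effective width).** The effective width of $w$ at an integer scale $r\ge1$ is $N(r)=\mu^2\kappa(r)/r$.

**Lemma 3.** *Let $w$ be supported on $[k]$, and let $1\le r\le R$. Then*

$$\frac r\mu\le U(r)=E[e_r]\le\frac{r+k}\mu,\qquad \frac{N(R)}2\le N(r)\le\frac RrN(R).$$

*Moreover $N(r)\ge1$, and $N(r)\le2\mu$ if $r\ge k$.*

*Proof.* The first index $m$ with $J_m\ge r$ equals the number of renewals in $[0,r)$, and at this index $r\le J_m<r+k$. Wald's identity gives the first claim. The last two claims follow from $U(r)^2/r\le\kappa(r)\le U(r)$.

Conditioning on the first renewal at or after $r$ expresses $(u_{r+s})_{s\ge0}$ as a mixture of right shifts of $u$. By convexity, $\kappa(r+r')\le\kappa(r)+\kappa(r')$. Thus $\kappa(r)\le\kappa(R)\le\lceil R/r\rceil\kappa(r)$, which gives the second claim. ∎

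Three examples show how $N=N(\lceil\mu\tau\rceil)$ depends on the shape of $w$.

(i) If $w_k=1$, the process consists of $k$ interleaved independent chains, and $N=k$.

(ii) If $w$ is uniform on $[k]$, then $u_s=\frac1k\sum_{i=1}^ku_{s-i}\le U(k)/k\le2/\mu$ for $s\ge1$. Hence $\max\{1,\mu^2/r\}\le N(r)\le4+\mu^2/r$, and $N=\Theta(1+k/\tau)$.

(iii) If $w_{k-1}=w_k=1/2$, then $\sum_s\Pr[J_m=s]^2=\binom{2m}m4^{-m}$. Summing over $m<\tau/2$ gives $\kappa(\lceil\mu\tau\rceil)\ge c\sqrt\tau$, so $N=\Omega(k/\sqrt\tau)$.

## 4. Analysis of LAMP

We first remove $P$ from the problem by comparison with percolation. We then count ancestral lines, and combine the two estimates to obtain the mixing time.

### 4.1 Percolation on the genealogy

Given the genealogy, LAMP is a Markov chain indexed by a forest: each child independently takes one $P$-step from the state of its parent. The following lemma applies to any rooted forest.

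**Lemma 4.** *Suppose $P^\tau$ has contraction coefficient at most $1/2$. Let $B$ be a finite set of vertices. Open each edge independently with probability $e^{-1/(10\tau)}$, and let $p$ be the probability that an open path joins a root to $B$. For any two assignments of states to the roots, the resulting laws of $(X_b)_{b\in B}$ are within $7p$.*

*Proof.* For a vertex $v$, let $B_v$ be the part of $B$ in the subtree of $v$. Let $\Delta_v$ be the contraction coefficient of the channel from $X_v$ to the states on $B_v$. Let $p_v$ be the probability of an open path from $v$ to $B_v$. Both vanish if $B_v$ is empty. We prove

$$\sqrt{\Delta_v}\le6p_v\tag{2}$$

by induction on the largest depth of an element of $B_v$ below $v$.

If some element of $B_v$ has depth less than $\tau$ below $v$, then $p_v\ge e^{-1/10}>9/10$, and (2) is immediate.

Otherwise, let $v_1,\ldots,v_\ell$ be the descendants exactly $\tau$ levels below $v$ whose subtrees meet $B$. Denote their channels by $K_1,\ldots,K_\ell$, ordered so that their coefficients satisfy $\Delta_1\ge\cdots\ge\Delta_\ell$. Put $\sigma=\sum_{i\ge2}\Delta_i$. We claim that

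$$\Delta_v\le\min\{\Delta_1+\sigma,\ \tfrac12\Delta_1+2\sigma\}.\tag{3}$$

Given the states at the $v_i$, the output has the product law $\bigotimes_iK_i(X_{v_i},\cdot)$. Any two such products are within $\Delta_1+\sigma$, and hence so are any two mixtures of them. This is the first bound.

For the second, replace each $K_i$ with $i\ge2$ by the constant channel given by one of its rows. For each input at $v$, this changes the output law by at most $\sigma$. The new output is that of $P^\tau K_1$, together with independent variables whose laws do not depend on the input. Its coefficient is at most $\Delta_1/2$, and the triangle inequality proves (3).

Now put $\alpha=\sqrt{\Delta_1}$ and $\beta=\sum_{i\ge2}\sqrt{\Delta_i}$, so that $\sigma\le\min\{\alpha\beta,\beta^2\}$. If $\beta\ge\alpha$, the first bound in (3) gives $\Delta_v\le\alpha(\alpha+\beta)\le\frac12(\alpha+\beta)^2$. If $\beta\le\alpha$, the second gives

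$$\Delta_v\le\tfrac12\alpha^2+2\beta^2=\tfrac58(\alpha+\beta)^2-\tfrac18(\alpha-\beta)(\alpha+11\beta)\le\tfrac58(\alpha+\beta)^2 .$$

In both cases $\sqrt{\Delta_v}\le\frac45\sum_i\sqrt{\Delta_i}$. With $z=\sum_ip_{v_i}$, the induction hypothesis yields $\sqrt{\Delta_v}\le\min\{1,\frac{24}5z\}$.

On the other hand, some $v_i$ is joined to $B_{v_i}$ with probability at least

$$1-e^{-z}\ge\tfrac89\min\{z,\tfrac29\}.\tag{4}$$

Given the edges below the $v_i$, the path from $v$ to the first such $v_i$ is open with probability at least $9/10$. Therefore $6p_v\ge\frac{24}5\min\{z,\frac29\}\ge\min\{1,\frac{24}5z\}$, proving (2).

Finally, let $z$ be the sum of $p_v$ over the roots. The trees evolve independently, and $\Delta_v\le\sqrt{\Delta_v}$. So the distance in the statement is at most $\min\{1,6z\}$. By (4), this is at most $7(1-e^{-z})\le7p$. ∎

We now open each edge of the random genealogy independently with probability $\lambda\in(0,1)$. Call a time *alive* if its path to the root is open; in particular, all times $s\le0$ are alive. The probability $\rho_s=E[\lambda^{e_s}]$ that $s$ is alive satisfies

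$$\rho_s=1\quad(s\le0),\qquad\rho_s=\lambda\sum_iw_i\rho_{s-i}\quad(s\ge1).\tag{5}$$

Let $S_\lambda(t)$ be the probability that some $s\ge t$ is alive. Let $D_\tau(t)$ be the supremum of $D(t)$ over all $P$, on all finite state spaces, with $t_{\rm mix}(P)\le\tau$.

**Theorem 5.** *For every $w$ and all integers $\tau,t\ge1$,*

$$S_{4^{-1/\tau}}(t)\ \le\ D_\tau(t)\ \le\ 7\,S_{e^{-1/(10\tau)}}(t).$$

*Proof.* Run two histories with the same lags, apply Lemma 4 with $B=[t,t+M)$, and average over the lags. As $M\to\infty$, the distances on these windows increase to the distance between the two futures. Averaging the second history over the stationary law gives the upper bound.

For the lower bound, take $\mathcal X=\{0,1\}$, $\pi(1)=\epsilon$, and

$$P(x,y)=\lambda\,\mathbf 1\{x=y\}+(1-\lambda)\pi(y).\tag{6}$$

Then $d(m)\le\lambda^m$, so $t_{\rm mix}(P)\le\tau$ for $\lambda=4^{-1/\tau}$. Realize the process by copying along open edges and sampling from $\pi$ along closed ones. From the all-ones history, every alive time has state 1. In the stationary process, a 1 occurs in $[t,t+M)$ with probability at most $M\epsilon$. Let $\epsilon\to0$ and then $M\to\infty$. ∎

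This identifies the moment assumption that is needed. Recall that an unbounded $w$ is *subexponential* if $\Pr[J_2\ge s]\sim2\Pr[W\ge s]$.

**Corollary 6.** *Fix $w$ and $\tau$, and let $Q(t)=\sum_{s\ge t}\Pr[W\ge s]$. If $\mu=\infty$, then $D_\tau(t)=1$ for all $t$. If $\mu<\infty$, then $D_\tau(t)\to0$. If in addition $w$ is subexponential, then*

$$(\tfrac14-o(1))\,Q(t)\le D_\tau(t)\le(7+o(1))\,Q(t).$$

*Proof.* The events that $s$ has an open edge directly into the history are independent, with probabilities $\lambda\Pr[W\ge s]$. Hence

$$S_\lambda(t)\ge1-e^{-\lambda Q(t)}.\tag{7}$$

With Theorem 5, this gives the first claim and the last lower bound.

Suppose $\mu<\infty$. Let $G$ be independent of $(J_m)$, with $\Pr[G\ge m]=\lambda^m$ for $m\ge0$. Then $\rho_s=\Pr[J_G\ge s]$, so $\sum_{s\ge1}\rho_s=\mu\lambda/(1-\lambda)<\infty$.

The expected number of alive times with parent in $[t,\infty)$ is $\lambda\sum_{s\ge t}\rho_s$. The earliest alive time in $[t,\infty)$ is not among these. Consequently

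$$S_\lambda(t)\le(1-\lambda)\sum_{s\ge t}\rho_s\longrightarrow0 .$$

For subexponential $w$ and independent $G$ with an exponential moment, $\Pr[J_G\ge s]\sim E[G]\Pr[W\ge s]$ [7, Chapter 3]. The last bound is then asymptotic to $\lambda Q(t)$. ∎

### 4.2 Coalescence via renewal theory

To count ancestral lines without boundary effects, we draw independent lags at all integer times. Fix $t$. For $r\ge0$, follow the line of each $s\ge t$ until it first falls below $t-r$, and let $A_r$ be the set of times reached.

The set $A_r$ is determined by $(W_s)_{s\ge t-r}$. Its expected size $\nu(r)=E|A_r|$ is non-increasing in $r$ and independent of $t$. Also $\nu(0)\le\sum_{j\ge0}\Pr[W>j]=\mu$.

In the rest of this subsection $w$ is supported on $[k]$, so $A_r\subseteq[t-r-k,t-r)$.

**Lemma 7.** *For integers $q\ge0$ and $r\ge2k$,*

$$\nu(q+4000r)\le\tfrac14\nu(q)+12N(r).$$

*Proof.* Condition on $A_q$ and put $n=|A_q|$. We show that if $n\ge12N(r)$, then at least $n/2880$ lines are lost in expectation between $A_q$ and $A_{q+r}$.

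*Independent paths.* Reverse time by $s\mapsto t-q-1-s$, so that $A_q$ becomes a set $A\subseteq[0,k)$. Start an independent renewal path at each $a\in A$, and let $\Gamma_a$ be its set of points in $[0,r)$.

Scan the sites $0,\ldots,r-1$ in order. Whenever several remaining paths visit a site, remove all but the one with the smallest label. Each visited site uses a fresh lag, so this realizes the coalescing ancestral lines. If $Z$ is the set of removed labels, then $|A_{q+r}|\le n-|Z|$, and the sets $\Gamma_a$ with $a\notin Z$ are pairwise disjoint.

Put $h=r/\mu$. Lemma 3 and the renewal property give

$$\tfrac12h\le E|\Gamma_a|\le\tfrac32h,\qquad E|\Gamma_a|^2\le2U(r)^2\le\tfrac92h^2 .$$

Also $\mu\kappa(r)=hN(r)\le nh/12$. For $0\le s<r$, define

$$F(s)=\sum_{a\in A}u_{s-a},\qquad g(s)=\frac1{F(s)+n/\mu}.$$

We count collisions of the full independent paths with weight $g$:

$$I_{ab}=\sum_{s\in\Gamma_a\cap\Gamma_b}g(s),\qquad Y_a=\sum_{b\ne a}I_{ab}.$$

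*First moment.* Let $M=\sum_sF(s)$, so $M\ge nh/2$ and $\sum_s1/g(s)=M+nh$. By Cauchy–Schwarz and $g\le\mu/n$,

$$E\sum_aY_a=\sum_sg(s)\Big(F(s)^2-\sum_au_{s-a}^2\Big)\ge\frac{M^2}{M+nh}-\mu\kappa(r)\ge\frac{nh}6-\frac{nh}{12}=\frac{nh}{12}.$$

*Second moment.* For $a\ne b$, the renewal property gives

$$E[I_{ab}^2]\le2\sum_{s\le s'<r}g(s)g(s')\,u_{s-a}u_{s-b}\,u_{s'-s}^2\le\frac{2\mu\kappa(r)}nE[I_{ab}]\le\frac h6E[I_{ab}].$$

Given $\Gamma_a$, the variables $I_{ab}$ with $b\ne a$ are independent. Moreover $E[Y_a\mid\Gamma_a]\le|\Gamma_a|$, since $gF\le1$. Hence

$$E[Y_a^2]\le E|\Gamma_a|^2+\frac h6E|\Gamma_a|\le5h^2 .$$

*Counting removed paths.* If $I_{ab}>0$ with $a\ne b$, then $a$ or $b$ lies in $Z$. By Cauchy–Schwarz,

$$\frac{nh}{12}\le2E\sum_{a\in Z}Y_a\le2\sqrt{5nh^2\,E|Z|},$$

and so $E|Z|\ge n/2880$.

If $n<12N(r)$, we use only $|A_{q+r}|\le n$. In both cases the conditional expectation of $|A_{q+r}|$ is at most $(1-\gamma)n+12\gamma N(r)$, where $\gamma=1/2880$. Take expectations and iterate 4000 times, noting that $(1-\gamma)^{4000}\le1/4$. ∎

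Repeated use of Lemma 7 at a single scale would cost an extra logarithmic factor. We avoid it by doubling the scale as the lines thin out.

**Lemma 8.** *Let $C_1=24000$. For every integer $R\ge k^*$, we have $\nu(C_1R)\le24N(R)$.*

*Proof.* Put $N=N(R)$. Let $\ell$ be the largest integer with $R2^{-\ell}\ge2k$, and let $r_j=\lceil R2^{-j}\rceil$ for $0\le j\le\ell$. Then $r_\ell\le4k$, and $N(r_j)\le2^jN$ by Lemma 3. Since $\kappa(r_\ell)\ge1$, we have $2^\ell N\ge\mu^2/(4k)$. Thus

$$\nu(0)\le\mu\le(4k/\mu)\,2^\ell N .$$

Apply Lemma 7 at scale $r_\ell$ a total of $i=\lceil\log_2(2k/\mu)\rceil$ times. As $4^i\ge4k/\mu$, the expected number of lines falls to at most $4^{-i}\mu+16\cdot2^\ell N\le17\cdot2^\ell N$.

Next apply it once at each of the scales $r_{\ell-1},\ldots,r_0$. The application at scale $r_j$ turns a bound of $24\cdot2^{j+1}N$ into $24\cdot2^jN$. We end with $24N$, after a total time of at most $4000(4ki+\sum_jr_j)\le4000(2R+4R)$. ∎

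### 4.3 Optimal mixing time

We can now prove the main theorem.

**Theorem 9.** *Let $w$ be supported on $[k]$, and let $\tau$ be an integer with $\mu\tau\ge k^*$. Put $N=N(\lceil\mu\tau\rceil)$, and let $0<\delta\le1/4$.*

*(a) If $t_{\rm mix}(P)\le\tau$, then*

$$T(\delta)\le20\,\mu\tau\ln(N/\delta)+C\mu\tau .$$

*(b) If $P$ has a real eigenvalue in $[4^{-1/\tau},1)$, then*

$$T(\delta)\ge\tfrac1{258}\,\mu\tau\log_2(N/\delta).$$

*Consequently, for every such $w$, the supremum of $T(\delta)$ over all $P$ with $t_{\rm mix}(P)\le\tau$ is $\Theta(\mu\tau\log(N/\delta))$, with absolute constants.*

*Proof.* The chain (6) with $\lambda=4^{-1/\tau}$ satisfies both hypotheses, so the last claim follows from (a) and (b). Put $R=\lceil\mu\tau\rceil\le2\mu\tau$.

(a) Let $\lambda=e^{-1/(10\tau)}$ and $\theta=1/(20\mu\tau)$. Since $\theta k\le1$,

$$\lambda E[e^{\theta W}]\le\lambda(1+2\theta\mu)\le1 .$$

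Induction in (5) then gives $\rho_s\le e^{-\theta s}$ for all integers $s$.

Take $r=C_1R$. If some $s\ge t$ is alive, then so is its ancestor in $A_r$. Whether a time below $t-r$ is alive depends only on lags and edges at times below $t-r$, and is therefore independent of $A_r$. By Theorem 5, a union bound, and Lemma 8,

$$D(t)\le7\nu(r)e^{-\theta(t-r-k)}\le168N\exp\Big(-\frac{t-C_1R-k}{20\mu\tau}\Big).$$

This proves (a).

(b) Now let $\lambda$ be the given eigenvalue. Choose a real eigenfunction $f$ and a state $x$ with $f(x)=\max|f|=1$. Since $\sum_z\pi(z)f(z)=0$, some state $y$ has $f(y)\le0$. From a constant history $z$, we have $E[f(X_s)]=f(z)\rho_s$. By Jensen's inequality and Lemma 3,

$$2D(s)\ge\rho_s\ge\lambda^{(s+k)/\mu}.\tag{8}$$

If $D(s)\le\delta$, it follows that $s+k\ge\frac12\mu\tau\log_2\frac1{2\delta}\ge\frac14\mu\tau\log_2\frac1\delta$. As $k\le\mu\tau/4$, we obtain

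$$T(\delta)\ge\tfrac18\mu\tau\log_2(1/\delta)\ge\tfrac14\mu\tau.\tag{9}$$

For the term $\log N$, we distinguish the constant histories $x$ and $y$ using

$$\Phi=\sum_{s=t}^{2t-1}f(X_s),\qquad t\ge k.$$

Its mean is at least $t\lambda^{3t/\mu}$ from $x$ and at most 0 from $y$. We bound its variance from either history.

The variables $\xi_s=f(X_s)-\lambda\sum_iw_if(X_{s-i})$, for $s\ge1$, are martingale differences. Solving this recursion gives

$$f(X_s)-E[f(X_s)]=\sum_{j=1}^s\tilde u_{s-j}\,\xi_j,\qquad\tilde u_s=\sum_{m\ge0}\lambda^m\Pr[J_m=s]\le u_s .$$

Put $\tilde\kappa=\sum_{0\le s<t}\tilde u_s^2$. Orthogonality of the $\xi_j$ and $|f|\le1$ imply

$$3t\ge\sum_{s=1}^{3t}\operatorname{Var}f(X_s)\ge\tilde\kappa\sum_{j=1}^{2t}E[\xi_j^2].\tag{10}$$

If $\hat w$ is the generating function of $w$, those of $u$ and $\tilde u$ are $1/(1-\hat w)$ and $1/(1-\lambda\hat w)$. Hence $u=\lambda\tilde u+(1-\lambda)\,u*\tilde u$. Young's convolution inequality on $[0,t)$ gives

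$$\kappa(t)\le\big(1+(1-\lambda)U(t)\big)^2\tilde\kappa\le\lambda^{-4t/\mu}\tilde\kappa,\tag{11}$$

where we used $U(t)\le2t/\mu$ and $1+(1-\lambda)a\le\lambda^{-a}$ for $a\ge0$.

The coefficient of each $\xi_j$ in $\Phi-E[\Phi]$ lies between 0 and $U(2t)\le3t/\mu$. By (10) and (11),

$$\operatorname{Var}\Phi\le\frac{9t^2}{\mu^2}\cdot\frac{3t}{\tilde\kappa}\le\frac{27\,t^2\lambda^{-4t/\mu}}{N(t)} .$$

The futures from the two histories are within $2D(t)$. Applying Chebyshev's inequality under each history, with threshold $\frac12t\lambda^{3t/\mu}$, yields

$$2D(t)\ge1-\frac{216\,\lambda^{-10t/\mu}}{N(t)} .$$

Let $j=\lfloor(\log_2N)/50\rfloor$. If $j\ge1$, take $t=jR$. Then $\lambda^{-10t/\mu}\le2^{40j}$, $N(t)\ge N/j$, and $216j\le2^{8j}$. Hence $2D(t)\ge1-2^{48j}/N\ge3/4$, and so $T(\delta)>jR$. This last inequality is trivial if $j=0$.

Combining it with (9) gives $\mu\tau\log_2N\le50(T(\delta)+\mu\tau)\le250\,T(\delta)$. Adding $\mu\tau\log_2(1/\delta)\le8T(\delta)$ proves (b). ∎

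Since $\tau$ may always be enlarged in (a), every $P$ and every $w$ on $[k]$ satisfy

$$T(\delta)=O\big((\mu\,t_{\rm mix}(P)+k^*)\log(\mu/\delta)\big).$$

The mean lag alone does not determine the answer. Take $\tau=k$ and $\delta=1/4$ in the examples of Section 3.3. Uniform lags have worst-case mixing time $\Theta(k^2)$, while lags in $\{k-1,k\}$ have $\Theta(k^2\log k)$. Both distributions are aperiodic with mean $\Theta(k)$.

### 4.4 The leading constant

When all lines merge well before $P$ mixes, the trajectory costs asymptotically no more than the bound (1) for one state. Below, $\eta$ plays the role of the exceptional probability in [11].

**Theorem 10.** *Let $\delta,\eta\in(0,1/2)$ and $m=t_{\rm mix}(P,\delta)$.*

*(a) If $w$ is aperiodic with finite mean, then for each $\epsilon>0$ there is a $t_0=t_0(w,\epsilon,\eta)$, independent of $P$, such that*

$$T(\delta+\eta)\le\max\{t_0,\lceil(1+\epsilon)\mu m\rceil\}.$$

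*(b) If $w$ is supported on $[k]$ and an integer $R\ge k^*$ satisfies $N(R)\le3/2$, then*

$$T(\delta+\eta)\le\mu m+C\sqrt{k\mu m\ln(1/\eta)}+CR\ln(1/\eta).$$

*Proof.* Let $L$ be the least $j\ge0$ such that $t-j$ is an ancestor of every $s\ge t$, with $L=\infty$ if there is none. Its law does not depend on $t$. The event $\{L=j\}$ is determined by $(W_s)_{s>t-j}$.

For $j<t$, condition on these lags, with $L=j$. The future is then obtained from $X_{t-j}$ through a channel that does not depend on the history. The conditioning does not affect the law of $X_{t-j}$. This law is $\pi$ for the stationary process. From any history, its distance from $\pi$ is at most

$$E[d(e_{t-j})]\le d(m)+\Pr[J_{m-1}\ge t-j].$$

For $L\ge t$, we bound the distance by 1. Averaging gives

$$D(t)\le\delta+\Pr[L+J_{m-1}\ge t],\tag{12}$$

where $L$ and $J_{m-1}$ are independent.

(a) The set $A_0$ is almost surely finite, since $\nu(0)\le\mu$. Two ancestral lines evolve independently until they meet. Two independent delayed renewal processes with the same aperiodic gap law of finite mean almost surely share a point [12, Chapter II]. Hence $L<\infty$ almost surely.

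If $t\ge(1+\epsilon)\mu m$, the probability in (12) is at most $\Pr[L+J_{\lfloor t/((1+\epsilon)\mu)\rfloor}\ge t]$. This does not involve $P$, and tends to 0 by the law of large numbers.

(b) Consider independent renewal paths started at 0 and at $a\in(0,k)$. Their expected number of common points in $[0,R)$ is $H=\sum_{s<R}u_su_{s-a}$. By Cauchy–Schwarz, Lemma 3, and $R\ge4k$,

$$2\kappa(R)+2H\ge\frac{(U(R)+U(R-a))^2}R\ge\frac{49}{16}\cdot\frac R{\mu^2}\ge\frac{49}{24}\kappa(R).$$

Thus $H\ge\kappa(R)/48$. Given their first meeting, the paths have at most $\kappa(R)$ common points in $[0,R)$ in expectation. They therefore meet in $[0,R)$ with probability at least $1/48$.

Given $A_r$, each line thus merges with that of $\max A_r$ within a further time $2R$ with probability at least $1/48$. Hence

$$\nu(r+2R)-1\le\tfrac{47}{48}(\nu(r)-1).$$

Since $|A_r|=1$ implies $L\le r+k$, Lemma 8 and Markov's inequality give

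$$\Pr[L>(C_1+2j)R+k]\le36\,(47/48)^j .$$

Also $\operatorname{Var}W\le k\mu$, so Bernstein's inequality gives $\Pr[J_m\ge\mu m+\sqrt{2k\mu mz}+kz]\le e^{-z}$ for $z>0$. Choose $j$ and $z$ of order $\ln(1/\eta)$ so that both probabilities are at most $\eta/2$, and apply (12). ∎

For aperiodic $w$ on $[k]$, the renewal theorem gives $u_s\to1/\mu$. Hence $N(R)\to1$, and the scale required in (b) exists. If the support of $w$ has greatest common divisor $g>1$, each residue class modulo $g$ is a LAMP with aperiodic lags $W/g$. Applying the theorem to a class recovers the single-time bound of [11] in that case too.

The leading constant cannot be lowered for any $w$ on $[k]$. For the chain (6) with uniform $\pi$, we have $d(m)=\lambda^m/2$, and (8) gives $T(\delta)\ge\mu\,t_{\rm mix}(P,\delta)-2k$.

## 5. Discussion

Generalized LAMP [11] lets the matrix depend on the selected lag. No mixing bound is given for it in [11], since the matrices need not commute. Lemma 4 does not need commutativity: its proof uses only the contraction along paths of length $\tau$. Measuring distance from a stationary version of the process, which exists by [6, Lemma 1], we obtain the following.

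**Theorem 11.** *Consider a generalized LAMP in which every product of $\tau$ of the matrices has contraction coefficient at most $1/2$. Then $D(t)\le7S_{e^{-1/(10\tau)}}(t)$. If $w$ is supported on $[k]$ and $\mu\tau\ge k^*$, the bound of Theorem 9(a) also holds.*

*Proof.* Given the lags, each edge carries a fixed matrix. In the proof of (3), replace $P^\tau$ by the product along the path from $v$ to $v_1$. The remaining steps of Lemma 4, and of the upper bounds in Theorems 5 and 9, do not involve the matrices. ∎

A hypothesis on the averaged matrix alone would not suffice, as an example from [6] shows. On two states, let $w=(1/2,1/2)$, flip the state at lag 1, and copy it at lag 2. The averaged matrix mixes in one step, but an alternating history continues to alternate forever.

Some condition relating $\mu\tau$ to $k$ is also needed in Theorem 9. If $w_k=4/k$ and $w_1=1-4/k$, then $\mu\le5$ and $N\le\mu^2\le25$. Yet $Q(\lceil k/2\rceil)\ge2$, so (7) and Theorem 5 give $D_\tau(\lceil k/2\rceil)\ge1-e^{-1/2}>1/4$ for every $\tau$.

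## 6. Conclusions

We have strengthened the mixing theorem for LAMP from one state to the whole future. For bounded lags and $\mu\tau\ge k^*$, the worst-case time is of order $\mu\tau\log(N/\delta)$, and a two-state chain attains it. For fixed aperiodic lags, the original leading constant remains valid under a finite mean, and no bound in terms of $w$ and $t_{\rm mix}(P)$ alone exists without one.

Two questions remain open here. For unbounded lags or $\mu\tau<k^*$, Theorem 5 describes the worst case through percolation, but we have no general closed form. We also do not determine which pairs $(w,P)$ exhibit cutoff for the trajectory.
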